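# Privately Learning Halfspaces Online with Logarithmic Dependence on the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time differentially private online learner for halfspaces with margin $\rho$ in $d$ dimensions that makes $\tilde O(d^{3/2}\log(1/\rho)/\varepsilon)$ mistakes. At the price of a polynomial dependence on $d$, this exponentially improves the margin dependence of the private Winnow of Bun and Fang, whose bound is $\tilde O(1/(\rho^6\varepsilon^4))$. Our learner outputs halfspaces, withstands adaptive adversaries, and does not need realizability: each example that violates the margin costs $O(d)$ further mistakes. For small margins and adaptive adversaries, we show that both terms are optimal up to logarithmic factors, the first among all private learners and the second among proper learners. As applications, we obtain polynomial mistake bounds for all Boolean halfspaces and all decision lists.

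## 1 Introduction

An online learner is differentially private (Dwork et al., 2006) if the whole sequence of hypotheses it publishes says little about any one example. We study how many mistakes such a learner must make when it learns a halfspace, and whether it can reach that number efficiently. Throughout, $\tilde O$ hides factors polylogarithmic in the dimension $d$, the horizon $T$, $1/\delta$, and the inverse failure probability $1/\beta$. It never hides $\log(1/\rho)$ in our main results.

### 1.1 Private Online Learning of Halfspaces with Any Margin

A vector $v$ with $\|v\|_1=1$ has margin $\rho$ on an example $(x,y)\in[-1,1]^d\times\{-1,1\}$ if $y\langle v,x\rangle\ge\rho$. Without privacy, there are two classical ways to learn such a target efficiently. Winnow makes $O(\log d/\rho^2)$ mistakes (Littlestone, 1988). Cutting-plane methods make $O(d\log(d/\rho))$ mistakes (Maass and Turán, 1994; Vaidya, 1996). Only the second bound is polynomial for general Boolean halfspaces or general decision lists, whose margins can be exponentially small.

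Bun and Fang (2026) gave a private counterpart of the first method. On realizable sequences fixed in advance, their algorithm $\mathsf{DP\text{-}Winnow}$ makes
$$\tilde O\left(\frac{\log^3 d\cdot\log^{5/2}(T/\beta)\cdot\log^2(1/\delta)}{\varepsilon^4\rho^6}\right)$$
mistakes. Our main result is a private counterpart of the second. Let $\mathrm{OPT}_\rho$ be the smallest number of examples on which a single $v$ fails to have margin $\rho$.

**Theorem 1 (Informal Statement of Theorems 6 and 7).** *There is a polynomial-time $(\varepsilon,\delta)$-differentially private online learner that outputs halfspaces and, against any adaptive adversary and for all $\rho$ at once, makes at most*
$$\tilde O\left(\frac{d^{3/2}\log(2/\rho)}{\varepsilon}\right)+O(d\cdot\mathrm{OPT}_\rho)$$
*mistakes.*

Up to logarithmic factors, this beats $\mathsf{DP\text{-}Winnow}$ whenever $\rho\le d^{-1/4}$. For constant $\varepsilon$, it beats even the non-private Winnow bound when $\rho\le d^{-3/4}$. These ranges are broad. Bun and Fang require the margin to hold on the whole Boolean cube, so every relevant variable has weight at least $\rho$, and a target that depends on all its variables has $\rho\le1/d$.

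To cover large margins too, we record a short modification of $\mathsf{DP\text{-}Winnow}$ that has $\delta=0$ and makes $\tilde O(1/(\rho^5\varepsilon))$ mistakes (Proposition 13). In the setting of Bun and Fang, the better of the two learners makes $\tilde O(\min\{\rho^{-5},\,d^{3/2}\log(2/\rho)\}/\varepsilon)$ mistakes, which improves their theorem for every $\rho$.

**Techniques.** We start from the second-order Perceptron (Cesa-Bianchi et al., 2005), and scale each misclassified example to unit length in the current metric. Each mistake then multiplies the determinant of the metric by a fixed factor. If the updates form a *positive* combination of the examples, then every consistent weight vector stays short in the metric, and this caps the determinant. To keep the coefficients positive, we retire an example as soon as its coefficient has moved too far. The comparison of determinants with lengths comes from rescaling algorithms for linear programming (Hoberg and Rothvoss, 2017; Dadush et al., 2020), and discarding constraints is a feature of Vaidya's method.

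Like Asi et al. (2023) and Bun and Fang, we update only after the sparse vector technique reports a batch of mistakes. Three obstacles stand in the way of using batches of size only $\tilde O(\sqrt d/\varepsilon)$.

First, an example takes part in about $d$ updates, so ordinary composition would lose another factor $\sqrt d$. We instead give each example its own privacy budget, following Feldman and Zrnic (2021), and prove that few examples exhaust it.

Second, we must privately track a matrix that can grow or shrink exponentially. We use the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011) in the coordinates of a public preconditioner (compare Kamath et al., 2019). The preconditioner changes by rank one at a time, and we measure old examples again only in the directions that changed.

Third, an adaptive adversary can pick its target after seeing our noise. We compute each update almost without bias, so the effect of the noise on each example's coefficient is a small martingale. A union bound over examples then handles all targets at once.

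### 1.2 A Matching Lower Bound

Our second result shows that the factor $\sqrt d/\varepsilon$ over the non-private bound is necessary.

**Theorem 2 (Informal Statement of Theorem 15).** *For $\rho\le d^{-2}$, every $(\varepsilon,\delta)$-differentially private online learner, however slow and whatever its hypotheses, can be forced to make $\tilde\Omega(d^{3/2}\log(1/\rho)/\varepsilon)$ mistakes on a sequence with $\mathrm{OPT}_\rho=0$ by an adversary that sees the current hypothesis.*

**Techniques.** The target is a random walk with slowly shrinking steps, and the adversary shows noisy copies of one step at a time. A fingerprinting argument (Bun et al., 2014; Kamath et al., 2019) shows that fewer than about $\sqrt d/\varepsilon$ copies do not let the learner move its errors far from the next copy. The adversary then pushes that copy onto a nearby error, as in concentration-based constructions of adversarial examples (Mahloujifar et al., 2019).

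**Related Work.** We know of no earlier polynomial-time private online learner that publishes its hypotheses and has mistake bound $\operatorname{poly}(d,\log(1/\rho),\log T)$. In exponential time, one can run the experts algorithm of Asi et al. (2023) on a net of weight vectors. This gives $\tilde O((d\log(1/\rho))^{3/2}/\varepsilon)$ mistakes against oblivious adversaries, which Theorem 1 improves by a factor $\sqrt{\log(1/\rho)}$. Li and Ye (2026) obtain small-loss bounds for experts. On a net, their algorithm has a better dependence on $\mathrm{OPT}_\rho$ than ours, but it too takes exponential time and needs an oblivious adversary.

For general classes of Littlestone dimension $L$, Lyu (2026) achieves $\tilde O(L^{9.5}/\varepsilon)$ mistakes against oblivious adversaries. Li et al. (2025) achieve a bound doubly exponential in $L$ against adaptive ones. Sanyal (2026) proves lower bounds that grow with $T$ and are linear in $L$. Kaplan et al. (2023) obtain $\tilde O(L^2/\varepsilon^2)$ mistakes in an easier model where only predictions are released.

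Private rescaled Perceptrons are known for linear programs whose constraints are given in advance (Kaplan et al., 2025; Ene et al., 2025). The latest one (arXiv:2612.27201) violates $\tilde O(d^2/\varepsilon)$ constraints.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_A=\sqrt{v^\top Av}$. Matrix square roots are symmetric. The map $\operatorname{clip}$ projects onto the unit ball. We set $\operatorname{sgn}(0)=1$, and note that a mistake of $\operatorname{sgn}\langle w,\cdot\rangle$ on $(x,y)$ implies $y\langle w,x\rangle\le0$. For a sequence of examples,
$$\mathrm{OPT}_\rho=\min_{\|v\|_1=1}\bigl|\{t:y_t\langle v,x_t\rangle<\rho\}\bigr|.$$
Running times refer to real arithmetic, with exact eigendecompositions and continuous noise.

**Sparse Vector Technique.** An instance of $\mathsf{AboveThreshold}$ with threshold $B$ receives a running count, which starts from zero and grows by at most one per round. It adds Laplace noise of scale $4/\varepsilon$ to $B$ once, and fresh Laplace noise of scale $8/\varepsilon$ to each count. It *fires* when a noisy count first reaches the noisy threshold.

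**Lemma 3.** *If two count sequences differ by at most one in every round, then each outcome (firing in a given round, or not having fired by then) has probabilities within a factor $e^{\varepsilon/2}$. Suppose also that $\lambda\ge1\ge\varepsilon$ and $B\ge32\lambda/\varepsilon$, and that instances are run one after another for $T$ rounds. Except with probability $2Te^{-\lambda}$, all counts are at most $2B$, and every count that causes a firing is at least $B/2$.*

The first part is Theorem 3.23 of Dwork and Roth (2014). For the second, each of the at most $2T$ noise terms exceeds $B/4$ in magnitude with probability at most $e^{-\lambda}$.

**Gaussian Estimates.** We use the following standard facts (Davidson and Szarek, 2001; Boucheron et al., 2013).

**Lemma 4.** *Let $g\in\mathbb R^n$ and $G\in\mathbb R^{n\times n}$ have independent $N(0,1)$ entries, and let $\lambda>0$.*

1. *Each of the events $\|g\|>\sqrt n+\sqrt{2\lambda}$ and $\|G\|>2\sqrt n+\sqrt{2\lambda}$ has probability at most $e^{-\lambda}$.*
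2. *Suppose that, given the past, $a_m$ is fixed and $g_m$ is a centered Gaussian vector with covariance $\preceq I$. If $\sum_m\|a_m\|^2\le V$ always, then except with probability $e^{-\lambda}$, all partial sums of $\sum_m\langle a_m,g_m\rangle$ are at most $\sqrt{2V\lambda}$.*
3. *If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(g)\le1$.*

Part 2 is the maximal inequality for the usual exponential supermartingale.

## 3 Differentially Private Rescaling for Online Learning of Halfspaces

In each round $t\le T$, the learner publishes $h_t:[-1,1]^d\to\{-1,1\}$, and the adversary then chooses $(x_t,y_t)$. A deterministic *adaptive adversary* chooses this example as a function of $h_1,\dots,h_t$, and a randomized one is a mixture of deterministic ones. Thus the adversary sees the current hypothesis, and it need not commit to a target.

**Definition 5 (Privacy Against an Adaptive Adversary; compare Jain et al., 2023).** Two deterministic adversaries are *neighbors* if, for every sequence of hypotheses, their examples differ in at most one round. A learner is $(\varepsilon,\delta)$-differentially private if its hypothesis sequences $\mathbf h,\mathbf h'$ against any two neighbors satisfy $\Pr[\mathbf h\in\mathcal R]\le e^\varepsilon\Pr[\mathbf h'\in\mathcal R]+\delta$ for every measurable $\mathcal R$.

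Adversaries that ignore the hypotheses are called *oblivious*. Restricting to them gives the privacy requirement of Bun and Fang.

### 3.1 Algorithm Overview

Fix $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1)$. Let $\ell$ be the least positive integer with $2^\ell\ge10^8d\ell$. Set
$$N=2^\ell,\quad\theta=10^{-5},\quad J=4\ell,\quad\Gamma=\frac{100\ell}{\theta},\quad\lambda=\ell+\ln\frac{2T}{\beta},\quad\sigma=\frac{\theta}{\sqrt{2N\lambda}},$$
$$B=\frac{32\lambda+36\sqrt{2N\lambda\Gamma\ln(e/\delta)}}{\varepsilon},\qquad\eta=\frac\theta B.$$
Then $\ell\ge27$, $\ell=\Theta(\log 2d)$ and $N=\Theta(d\ell)$. We have not tried to optimize constants.

Our learner, $\mathsf{DP\text{-}Rescale}$, starts with $P=I$ and repeats $P\gets\mathsf{Phase}(P)$ until round $T$ is over. A phase has $N$ *steps*. At step $k$ it holds a weight vector $w_k$ and a positive definite preconditioner $A_k$, both public. It also holds a secret set $S_k$ of *active* rounds, each with a stored vector $u_i$. We write
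$$H_k=P+\eta\sum_{i\in S_k}u_iu_i^\top,\qquad W_k=A_k^{-1/2}H_kA_k^{-1/2},\qquad q_{i,k}=A_k^{-1/2}u_i.$$
For $k\ge1$, let $s(k)$ be $k$ minus the largest power of two dividing $k$. The matrices $G_k$ and vectors $g_{k,j}$ below have fresh independent $N(0,1)$ entries. The algorithm does not count or store mistakes on $x=0$.

---

**Algorithm 1: $\mathsf{Phase}(P)$**

Set $A_0=P$, $w_0=0$, $S_0=\emptyset$ and $\widehat W_0=I$. For $k=0,\dots,N-1$:

1. **Measure** (if $k\ge1$). Let $s=s(k)$. Let $\Pi_k$ be the orthogonal projection onto the range of $I-A_k^{-1/2}A_sA_k^{-1/2}$, and let $R_k=(I-\Pi_k)A_k^{-1/2}A_s^{1/2}$. Release
$$Y_k=W_k-R_kW_sR_k^\top+\sigma G_k,$$
and set $\widehat W_k=R_k\widehat W_sR_k^\top+(Y_k+Y_k^\top)/2$.

2. **Rescale.** If $\widehat W_k$ has a unit eigenvector $\phi$ with eigenvalue above $2$, set $A_{k+1}=A_k^{1/2}(I+\phi\phi^\top)A_k^{1/2}$. Otherwise, if it has one with eigenvalue below $1/2$, set $A_{k+1}=A_k^{1/2}(I-\phi\phi^\top/2)A_k^{1/2}$. In either case $k$ is a *rescaling step*: set $w_{k+1}=w_k$ and $C_k=\emptyset$, and skip line 3.

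3. **Learn.** Now $k$ is a *learning step*, and $A_{k+1}=A_k$. Publish $\operatorname{sgn}\langle w_k,\cdot\rangle$ round after round, feeding the number of mistakes in this step to a fresh $\mathsf{AboveThreshold}$ until it fires. Let $C_k$ be the set of rounds of these mistakes. Put
$$u_i=\frac{y_ix_i}{\|x_i\|_{A_k^{-1}}}\quad(i\in C_k),\qquad b_k=\eta\sum_{i\in C_k}q_{i,k},\qquad p_{k,0}=0.$$
For $j=0,\dots,J-1$, release $r_{k,j}=b_k-W_kp_{k,j}+\sigma g_{k,j}$ and set $p_{k,j+1}=\operatorname{clip}(p_{k,j}+r_{k,j}/2)$. Set $w_{k+1}=w_k+A_k^{-1/2}p_{k,J}$.

4. **Charge** each $i\in S_k$ the amount $\|\Pi_kq_{i,k}\|^2$, plus $\sum_{j<J}\langle q_{i,k},p_{k,j}\rangle^2$ in a learning step.

5. **Retire.** Let $S_{k+1}$ consist of those $i\in S_k\cup C_k$ that pass three tests:
   - (a) $|\langle w_{k+1},u_i\rangle|\le1/4$;
   - (b) $\|q_{i,k+1}\|\le3$;
   - (c) the total charge of $i$ is at most $\Gamma$.

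Return $A_{k^*}$, where $k^*$ is the last learning step.

---

Step $0$ is always a learning step, so there are at most $T$ phases. Note that $\|q_{i,k}\|=1$ for $i\in C_k$, and $\|q_{i,k}\|\le3$ for $i\in S_k$. The work between two rounds is polynomial in $d$ and in the number of stored examples. The algorithm does not use $\rho$.

### 3.2 Privacy Analysis

**Theorem 6.** *$\mathsf{DP\text{-}Rescale}$ is $(\varepsilon,\delta)$-differentially private in the sense of Definition 5.*

The proof is in Appendix A. It makes no assumption on the examples.

### 3.3 Mistake Analysis

**Theorem 7.** *Against any adaptive adversary, with probability at least $1-\beta$ and simultaneously for all $\rho\in(0,1]$, the number of mistakes of $\mathsf{DP\text{-}Rescale}$ is*
$$O\left(d\cdot\mathrm{OPT}_\rho+\frac{d\log(2d/\rho)}{\varepsilon}\Bigl(\lambda+\log(2d)\sqrt{d\lambda\log(e/\delta)}\Bigr)\right),$$
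*where $\lambda=\Theta(\log(2dT/\beta))$.*

The argument has four parts.

1. **Accuracy of the releases.** The estimates $\widehat W_k$ are accurate, and line 3 nearly solves $W_kp=b_k$ (Lemma 8).
2. **Most examples survive.** Each retirement test removes only a small fraction of the mistakes (Lemma 9).
3. **The determinant grows.** The survivors force a large increase in $\det P$ (Lemma 10).
4. **Good weight vectors stay short.** A vector that misclassifies few examples grows slowly in the norm of $P$ (Lemma 11).

**Lemma 8.** *With probability at least $1-\beta$, the following hold throughout the execution.*

1. *Every learning step has $|C_k|\le2B$, and every completed one has $|C_k|\ge B/2$.*
2. *We have $\|\widehat W_k-W_k\|\le\theta$ and $W_k\preceq5I$. In learning steps, $0.4I\preceq W_k\preceq2.1I$.*
3. *In completed learning steps, $\|p_{k,j}\|\le8\theta$ for all $j\le J$, and*
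$$p_{k,J}=W_k^{-1}b_k+\nu_k+\zeta_k,$$
*where $\|\zeta_k\|\le5\theta/N$ and the vectors $\nu_k$ satisfy part 4. In rescaling steps we set $\nu_k=\zeta_k=0$.*
4. *For all $k$, all $i$ and all $m$,*
$$|\langle W_kA_k^{1/2}w_k,\nu_k\rangle|\le\frac{\theta}{\sqrt N}\|W_kA_k^{1/2}w_k\|,\qquad\Bigl|\sum_{k<m:\,i\in S_k}\langle q_{i,k},\nu_k\rangle\Bigr|\le3\theta.$$

The proof is in Appendix B. The next three lemmas assume this event. They concern one completed phase, with input $P$, output $P'$ and $M=\sum_k|C_k|$ mistakes.

**Lemma 9.** *We have $\eta M\ge\theta N/4$ and $|S_N|\ge M/2$.*

The proof is in Appendix C.

**Lemma 10.** *We have $\ln\det P'\ge\ln\det P+3d\ell$.*

*Proof.* Let $F=S_N\setminus C_{k^*}$, so that $F\subseteq S_{k^*}$. By Lemma 9, $\eta|F|\ge\theta N/8-2\theta\ge\theta N/9$.

Starting from $P$, add the matrices $\eta u_iu_i^\top$ for $i\in F$ in order of arrival. When we reach some $i\in C_k$, everything added so far belongs to $S_{k+1}$, because retirement is permanent. The current matrix $X$ therefore satisfies $X\preceq H_{k+1}\preceq5A_{k+1}=5A_k$. Adding $\eta u_iu_i^\top$ multiplies its determinant by
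$$1+\eta u_i^\top X^{-1}u_i\ge1+\eta/5\ge e^{\eta/6}.$$
Hence $\ln\det H_{k^*}-\ln\det P\ge\theta N/54\ge18d\ell$. Finally, $H_{k^*}\preceq2.1P'$ gives $\ln\det P'\ge\ln\det H_{k^*}-d$. ∎

**Lemma 11.** *Let $v\in\mathbb R^d$, and let $E$ be the number of $i\in\bigcup_kC_k$ with $\langle v,u_i\rangle<0$. Then $\|v\|_{P'}\le Ne^{70\eta E}\|v\|_P$.*

*Proof.* Let $\Delta_k=A_k^{-1/2}W_k^{-1}b_k$ be the noiseless update in a learning step, and let $\Delta_k=0$ in a rescaling step. Then $H_k\Delta_k=\eta\sum_{i\in C_k}u_i$. Since $\|b_k\|\le2\theta$, we also have $\|\Delta_k\|_P\le\|\Delta_k\|_{H_k}\le2\theta/\sqrt{0.4}\le4\theta$.

Fix a learning step $m$ and let $U=\bigcup_{k<m}C_k$. Expanding $H_k$ and summing over $k<m$ gives
$$P\sum_{k<m}\Delta_k=\eta\sum_{i\in U}\alpha_iu_i,\qquad\alpha_i=1-\sum_{k<m:\,i\in S_k}\langle u_i,\Delta_k\rangle.\tag{1}$$

We claim that every $\alpha_i$ lies in $[1/3,2]$. By Lemma 8(3),
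$$\langle u_i,\Delta_k\rangle=\langle u_i,w_{k+1}-w_k\rangle-\langle q_{i,k},\nu_k\rangle-\langle q_{i,k},\zeta_k\rangle.$$
The steps in the sum defining $\alpha_i$, if there are any, form an interval $[k_1,k_2]$. So the first terms telescope. Test (a) bounds $|\langle u_i,w_{k_1}\rangle|$ and $|\langle u_i,w_{k_2}\rangle|$ by $1/4$, and the last increment has magnitude at most $3\cdot8\theta$. The second terms sum to at most $3\theta$ in magnitude, and the third terms to at most $15\theta$. Thus $|\alpha_i-1|\le1/2+42\theta$, which proves the claim.

It follows that $\alpha_it\ge|t|/3-3|t|\cdot\mathbf 1[t<0]$ for all real $t$. Let $E_k$ count the $i\in C_k$ with $\langle v,u_i\rangle<0$. Every $i\in C_k$ has $|\langle v,u_i\rangle|\le\|v\|_{A_k}$. Taking the inner product of (1) with $v$ therefore gives
$$\frac\eta3\sum_{i\in U}|\langle v,u_i\rangle|\le4\theta N\|v\|_P+3\eta\sum_{k<m}E_k\|v\|_{A_k}.\tag{2}$$

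Next, $P\preceq H_m\preceq2.1A_m$, and $|\langle v,u_i\rangle|\le3\|v\|_{A_m}$ for $i\in S_m$. Hence
$$0.4\|v\|_{A_m}^2\le\|v\|_P^2+\eta\sum_{i\in S_m}\langle v,u_i\rangle^2\le\|v\|_{A_m}\Bigl(1.5\|v\|_P+3\eta\sum_{i\in U}|\langle v,u_i\rangle|\Bigr).$$
Combining this with (2) and $3.75+90\theta N\le N$, we get
$$\|v\|_{A_m}\le N\|v\|_P+70\eta\sum_{k<m}E_k\|v\|_{A_k}.$$
Only learning steps have $E_k\ne0$. Induction over them yields $\|v\|_{A_m}\le N\|v\|_P\prod_{k<m}(1+70\eta E_k)$. Take $m=k^*$. ∎

*Proof of Theorem 7.* Assume the event of Lemma 8. Suppose that $\tau$ phases are completed, and let $P$ be the resulting matrix. Fix $\rho$, and let $v$ attain $\mathrm{OPT}_\rho$.

Let $\mathbf e_j$ be a standard basis vector. Whenever $y_t\langle v,x_t\rangle\ge\rho$, we have $y_t\langle v+\rho\mathbf e_j,x_t\rangle\ge0$. Also $\|v\|\le1$ and $\|v+\rho\mathbf e_j\|\le2$. Applying Lemma 11 to both vectors in every phase gives
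$$\rho\sqrt{P_{jj}}\le\|v\|_P+\|v+\rho\mathbf e_j\|_P\le3N^\tau e^{70\eta\,\mathrm{OPT}_\rho}.$$
By Lemma 10, Hadamard's inequality and $\ln N\le\ell$,
$$3d\ell\tau\le\ln\det P\le\sum_j\ln P_{jj}\le2d\bigl(\ell\tau+70\eta\,\mathrm{OPT}_\rho+\ln(3/\rho)\bigr).$$
Thus $\ell\tau\le140\eta\,\mathrm{OPT}_\rho+2\ln(3/\rho)$.

Each phase, including an unfinished one, counts at most $2BN$ mistakes. At most $\mathrm{OPT}_\rho$ further mistakes have $x_t=0$. Since $N=O(d\ell)$ and $B\eta=\theta$, the total is $O(d\cdot\mathrm{OPT}_\rho+Bd\log(2d/\rho))$. Substituting $B$ finishes the proof. ∎

### 3.4 Pure Differential Privacy

A change of noise distribution removes $\delta$.

**Corollary 12.** *There is a polynomial-time $(\varepsilon,0)$-differentially private learner that, against any adaptive adversary, makes $\tilde O(d^3\log(2/\rho)/\varepsilon)+O(d\cdot\mathrm{OPT}_\rho)$ mistakes with probability at least $1-\beta$.*

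For large margins, we modify $\mathsf{DP\text{-}Winnow}$ so that it updates on every mistake of a batch, where the original uses only the first.

**Proposition 13.** *Given $\rho$, there is a polynomial-time $(\varepsilon,0)$-differentially private learner that, on every obliviously chosen sequence with $\mathrm{OPT}_\rho=0$, makes*
$$O\left(\frac{\log^2(2d)}{\varepsilon\rho^5}\log\frac{4T\log(2d)}{\beta\rho}\right)$$
*mistakes with probability at least $1-\beta$.*

Both proofs are in Appendix D.

### 3.5 Application: Boolean Halfspaces and Decision Lists

Bun and Fang learn decision lists of length $r$ with $D$ alternations using $\tilde O(r^{6D}/\varepsilon^4)$ mistakes. Theorem 7 makes the dependence on $D$ linear, in exchange for a polynomial dependence on the number of features.

**Corollary 14.** *In the realizable setting, $\mathsf{DP\text{-}Rescale}$ privately learns the following classes in polynomial time against adaptive adversaries:*

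1. *all halfspaces over $\{-1,1\}^d$, with $\tilde O(d^{5/2}/\varepsilon)$ mistakes;*
2. *decision lists of any length over a feature set $\mathcal F$ with $D$ alternations, with $\tilde O(|\mathcal F|^{3/2}(D+1)/\varepsilon)$ mistakes.*

*Proof.* Add a constant coordinate. Every Boolean halfspace is the sign of a nowhere-zero affine function with integer weights of magnitude $2^{O(d\log d)}$ (Muroga et al., 1961). So $\log(1/\rho)=O(d\log d)$.

For a decision list, we may assume $r\le|\mathcal F|+1$. Number its blocks of equal outputs $D,D-1,\dots,0$ from the front. Give a rule in block $j$ the weight $(r+1)^j$, signed by its output. The total weight of the satisfied rules is a nonzero integer with the correct sign. As an affine function of the $\pm1$-valued features, it has $\ell_1$ norm at most $(r+1)^{D+1}$. So $\log(1/\rho)\le(D+1)\log(r+1)$. ∎

### 3.6 Lower Bound

**Theorem 15.** *There is a constant $c_0$ such that the following holds. Let $d\ge2$, $\rho\le d^{-2}$, $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$, and put $T_0=d^{3/2}\ln(1/\rho)/\varepsilon$. Suppose $T\ge T_0$ and $d\ge c_0\ln T_0$. For every learner that is $(\varepsilon,\delta)$-differentially private in the sense of Definition 5, some adaptive adversary always keeps $\mathrm{OPT}_\rho=0$ and forces $\Omega(T_0/\log T_0)$ mistakes in expectation.*

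The proof is in Appendix E.

The term $d\cdot\mathrm{OPT}_\rho$ is necessary for learners that output halfspaces $\operatorname{sgn}\langle w,\cdot\rangle$, even without privacy, by a folklore argument. Let $z_j=\mathbf e_j$ for $j\in[d]$ and $z_0=-(1,\dots,1)$. Every $w$ has $\langle w,z_j\rangle\le0$ for some $j$, and then errs on $(-z_j,-1)$. So the adversary can force $T$ mistakes. Yet any $d$ of these examples can be classified with margin $1/(2d)$: take the all-ones vector, replace its $j$th entry by $-d$ if some $z_j$ with $j\ge1$ is omitted, and normalize. Hence $\mathrm{OPT}_\rho\le T/(d+1)$ for $\rho\le1/(2d)$.

Both lower bounds use an adversary that sees the current hypothesis. We do not know whether the exponent $3/2$ can be lowered against oblivious adversaries.

## Appendix A. Proof of Theorem 6

The *transcript* consists of all releases $Y_k$ and $r_{k,j}$, together with the rounds in which $\mathsf{AboveThreshold}$ fires. It determines every $P$, $A_k$, $\Pi_k$, $R_k$, $p_{k,j}$ and $w_k$, and hence the hypotheses. It suffices to show that the transcript is private.

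Given the transcript, the example $(x_i,y_i)$ alone determines whether $i$ is stored, its vector $u_i$, its charges, and when it retires. So each release is the sum of a term determined by the earlier transcript, one *contribution* from each example, and noise.

**Lemma 16.** *For every transcript and every example, the squared norms of its contributions sum to at most $20\eta^2\Gamma$. Matrices are measured in the Frobenius norm.*

*Proof.* We omit the common factor $\eta$ and write $q=q_{i,k}$ and $s=s(k)$. There are four kinds of nonzero contribution.

- If $i\in C_k$, it contributes the unit vector $q$ to each $r_{k,j}$. These total $J$.
- If $i\in S_k$, it contributes $-\langle q,p_{k,j}\rangle q$ to $r_{k,j}$. The squared norm is at most $9\langle q,p_{k,j}\rangle^2$.
- If $i\in S_k\cap S_s$, then $R_kq_{i,s}=(I-\Pi_k)q$. So it contributes $qq^\top-(I-\Pi_k)qq^\top(I-\Pi_k)$ to $Y_k$. The squared norm is $\|q\|^4-\|(I-\Pi_k)q\|^4\le18\|\Pi_kq\|^2$.
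- If $i$ is in exactly one of $S_k$ and $S_s$, its contribution to $Y_k$ has squared norm at most $81$. Here we use $\|R_k\|\le1$, which holds because the definition of $\Pi_k$ gives $R_kR_k^\top=I-\Pi_k$.

The last case occurs at most $2\ell$ times. Indeed, the intervals $(s(k),k]$ have $\ell$ possible lengths, intervals of equal length are disjoint, and the membership of $i$ changes at most twice.

The second and third cases total at most $18$ times the charge of $i$. By clipping, one step charges at most $9(1+J)$. So test (c) keeps the total charge at most $\Gamma+9(1+J)$. The whole sum is at most $J+162\ell+18\Gamma+162(1+J)\le20\Gamma$. ∎

*Proof of Theorem 6.* Fix two neighboring adversaries. Along any transcript, their examples differ in at most one round. Let $\gamma_m$ be the difference between the two conditional means of the $m$th release. It is determined by the earlier transcript, and Lemma 16 gives
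$$\sum_m\|\gamma_m\|^2\le\Lambda^2,\qquad\text{where }\Lambda=9\eta\sqrt\Gamma\le\frac{\sigma\varepsilon}{4\sqrt{\ln(e/\delta)}}.\tag{3}$$

The density of a transcript is a product of $\mathsf{AboveThreshold}$ outcome probabilities and Gaussian densities. The count sequences agree in all but at most one instance of $\mathsf{AboveThreshold}$, where they differ by at most one. By Lemma 3, these factors contribute at most $\varepsilon/2$ to the log-likelihood ratio.

Let $\sigma g_m$ be the noise in the $m$th release when the learner plays the first adversary. The Gaussian factors contribute
$$\sum_m\left(\frac{\langle\gamma_m,g_m\rangle}{\sigma}+\frac{\|\gamma_m\|^2}{2\sigma^2}\right).$$
By (3) and Lemma 4(2), except with probability $\delta$ this is at most
$$\frac{\Lambda}{\sigma}\sqrt{2\ln(1/\delta)}+\frac{\Lambda^2}{2\sigma^2}\le\frac{\sqrt2}{4}\varepsilon+\frac{\varepsilon}{32}\le\frac\varepsilon2.$$
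So the log-likelihood ratio exceeds $\varepsilon$ with probability at most $\delta$, which implies the theorem. ∎

## Appendix B. Proof of Lemma 8

Part 1 fails with probability at most $2Te^{-\lambda}$, by Lemma 3.

Since $\lambda\ge\ell\ge27$ and $N=2^\ell\ge10^8d\ell$,
$$\sigma(2\sqrt d+\sqrt{2\lambda})=\theta\left(\sqrt{\frac{2d}{N\lambda}}+\frac1{\sqrt N}\right)\le\frac\theta\ell.$$
By Lemma 4(1), except with probability $T(N+J)e^{-\lambda}$, all the noise satisfies
$$\sigma\|G_k\|\le\theta/\ell,\qquad\sigma\|g_{k,j}\|\le\theta.\tag{4}$$

In a completed learning step with $0.4I\preceq W_k\preceq2.1I$, we have $\|I-W_k/2\|\le0.8$. In such a step define
$$\nu_k=\frac\sigma2\sum_{j<J}(I-W_k/2)^{J-1-j}g_{k,j}.$$
In all other steps let $\nu_k=0$. Given everything before the $g_{k,j}$ are drawn, $\nu_k$ is a centered Gaussian with covariance at most $\frac{\sigma^2}{4(1-0.64)}I\preceq\sigma^2I$. The quantities $W_k$, $A_k$, $w_k$ and $S_k$ are fixed by then.

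Now apply Lemma 4(2) with both signs. As $\sigma\sqrt{2\lambda}=\theta/\sqrt N$, the first inequality of part 4 fails with probability at most $2e^{-\lambda}$ per learning step. For a fixed round $i$, the vectors $\mathbf 1[i\in S_k]q_{i,k}$ have total squared norm at most $9N$, and $\sigma\sqrt{18N\lambda}=3\theta$. So the second inequality fails with probability at most $2e^{-\lambda}$ per round.

The total failure probability is at most $T(N+J+6)e^{-\lambda}\le2TNe^{-\lambda}\le\beta$. We now derive parts 2 and 3 from part 1 and (4).

**Part 2.** We have $\widehat W_0=W_0$, and with $s=s(k)$,
$$\widehat W_k-W_k=R_k(\widehat W_s-W_s)R_k^\top+\sigma(G_k+G_k^\top)/2.$$
Recall that $\|R_k\|\le1$. Iterating $k\mapsto s(k)$ reaches $0$ within $\ell$ moves, so $\|\widehat W_k-W_k\|\le\theta$. In a learning step the eigenvalues of $\widehat W_k$ lie in $[1/2,2]$, so those of $W_k$ lie in $[0.4,2.1]$.

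We prove $H_k\preceq5A_k$ by induction, starting from $H_0=A_0$.

- In the first kind of rescaling step, $H_{k+1}\preceq H_k\preceq5A_k\preceq5A_{k+1}$.
- In the second kind, $\widehat W_k\preceq2I$, so $H_{k+1}\preceq H_k\preceq2.1A_k\preceq4.2A_{k+1}$.
- In a learning step, $H_{k+1}\preceq(2.1+\eta|C_k|)A_k\preceq5A_{k+1}$.

**Part 3.** We have $\|b_k\|\le\eta|C_k|\le2\theta$. Before clipping, the next iterate is $(I-W_k/2)p_{k,j}+(b_k+\sigma g_{k,j})/2$. Its norm is at most $0.8\|p_{k,j}\|+1.5\theta$. By induction all iterates have norm at most $8\theta$, so clipping has no effect. Unrolling the recursion gives the stated formula with $\zeta_k=-(I-W_k/2)^JW_k^{-1}b_k$. Finally, $\|\zeta_k\|\le0.8^{4\ell}\cdot5\theta\le5\theta/N$. ∎

## Appendix C. Proof of Lemma 9

Let $M_a$, $M_b$ and $M_c$ be the numbers of examples in the phase that fail tests (a), (b) and (c).

**Rescaling steps and test (b).** Consider the potential
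$$\Psi_k=\operatorname{tr}(A_k^{-1}H_k)-d+\ln\det A_k-\ln\det P.$$
We have $\Psi_0=0$. Since $\operatorname{tr}W_k-d\ge\ln\det W_k$, we also have $\Psi_k\ge\ln\det H_k-\ln\det P\ge0$.

In each step, first replace $A_k$ by $A_{k+1}$, then insert $C_k$, and then remove the retired examples. The first kind of rescaling changes the potential by $\ln2-\phi^\top W_k\phi/2\le\ln2-0.95$. The second kind changes it by $\phi^\top W_k\phi-\ln2\le0.6-\ln2$. Both changes are at most $-1/11$. Each insertion adds $\eta$, and removing $i$ subtracts $\eta\|q_{i,k+1}\|^2$. If there are $N'$ rescaling steps, it follows that
$$N'/11+9\eta M_b\le\eta M\le2\theta N.$$
Hence $M_b\le M/9$ and $N'\le N/2$. At least $N/2$ steps are therefore learning steps, each with at least $B/2$ mistakes. This proves $\eta M\ge\theta N/4$.

**Test (c).** Each step changes $A_k$ by a matrix of rank at most one, so $\operatorname{rank}\Pi_k\le k-s(k)$. Moreover, $\eta\sum_{i\in S_k}q_{i,k}q_{i,k}^\top\preceq W_k\preceq5I$. So $\eta$ times the sum of the charges in step $k\ge1$ is at most $5(k-s(k))+5J(8\theta)^2$. Step $0$ charges nothing.

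Since $\sum_{k=1}^{N-1}(k-s(k))=\ell N/2$, all charges together are at most $3\ell N/\eta$. Therefore $M_c\le3\ell N/(\eta\Gamma)\le0.12M$.

**Test (a).** Let $Q_k$ be $\|w_k\|_{H_k}^2$ plus $\eta/16$ for each example that failed test (a) before step $k$. We show by induction that $Q_k\le200\theta^2k$. Initially $Q_0=0$. A rescaling step cannot increase $Q_k$, because $w_k$ is unchanged and $H_k$ can only decrease.

In a learning step, put $\omega=A_k^{1/2}w_k$, $p=p_{k,J}$, and $m_i=\langle w_k,u_i\rangle$. Every $i\in C_k$ is a mistake, so it has $m_i\le0$. The induction hypothesis gives $\|W_k\omega\|\le\sqrt{2.1Q_k}\le21\theta\sqrt N$. By Lemma 8,
$$\begin{aligned}\|w_{k+1}\|_{H_k}^2-\|w_k\|_{H_k}^2&=2\eta\sum_{i\in C_k}m_i+2\langle W_k\omega,\nu_k\rangle+2\langle W_k\omega,\zeta_k\rangle+p^\top W_kp\\&\le-2\eta\sum_{i\in C_k}|m_i|+42\theta^2+\theta^2+135\theta^2.\end{aligned}$$

Now pass from $H_k$ to $H_{k+1}$, and write $m_i'=\langle w_{k+1},u_i\rangle$. If $i\in S_k$ fails test (a), its term $\eta m_i'^2>\eta/16$ is replaced by $\eta/16$. Other retirements from $S_k$ only remove nonnegative terms. Each $i\in C_k$ adds at most
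$$\eta\min\{m_i'^2,1/16\}\le\eta|m_i'|/4\le\eta|m_i|/4+2\eta\theta.$$
As $\eta|C_k|\le2\theta$, we obtain $Q_{k+1}-Q_k\le182\theta^2$, which completes the induction. Thus $\eta M_a\le3200\theta^2N$, and so $M_a\le12800\,\theta M=0.128M$.

Altogether $M_a+M_b+M_c<M/2$. ∎

## Appendix D. Proofs of Corollary 12 and Proposition 13

*Proof of Corollary 12.* A phase uses at most $n=N(d^2+Jd)$ Gaussian scalars. Replace $\ln(e/\delta)$ by $n+2\lambda$ in the definition of $B$. Then $B=\tilde O(d^2/\varepsilon)$, and (3) becomes $\Lambda\le\sigma\varepsilon/(4\sqrt{n+2\lambda})$.

For each phase, draw $\xi\in\mathbb R^n$ with density proportional to $\exp(-\|\xi\|/b)$, where $b=2\Lambda/\varepsilon$. This is the norm-based noise of Hardt and Talwar (2010). Use successive coordinates of $\xi$ in place of the entries of $\sigma G_k$ and $\sigma g_{k,j}$.

For privacy, append the unused coordinates to the transcript. A transcript and an adversary then determine every $\xi$. The density of the transcript is the product of their densities and the $\mathsf{AboveThreshold}$ probabilities. For neighboring adversaries, these vectors agree in all but at most one phase, where they are within distance $\Lambda$ by Lemma 16. So the likelihood ratio is always at most $e^{\varepsilon/2}\cdot e^{\Lambda/b}=e^\varepsilon$.

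For accuracy, the identity
$$\int_0^\infty\exp\left(-\frac{t^2}{2\varsigma^2}-\frac{\varsigma^2}{2b^2}\right)d\varsigma=b\sqrt{\pi/2}\;e^{-t/b}\qquad(t\ge0)$$
shows that $\xi$ is distributed as $\varsigma g$. Here $g$ is standard Gaussian, and $\varsigma/b$ is the norm of an independent standard Gaussian in $\mathbb R^{n+1}$. By Lemma 4(1), except with probability $Te^{-\lambda}$, every phase has $\varsigma\le2b\sqrt{n+2\lambda}\le\sigma$.

Given these scales, the noise is independent and Gaussian. Appendix B uses only that its scale is at most $\sigma$, and its union bound has room for the extra $Te^{-\lambda}$. So the bound $O(d\cdot\mathrm{OPT}_\rho+Bd\log(2d/\rho))$ still holds. ∎

*Proof of Proposition 13.* The parameters in this proof are local to it. Put $z_t=(y_tx_t,-y_tx_t)\in[-1,1]^{2d}$. The target becomes a probability vector $v$ on $[2d]$ with $\langle v,z_t\rangle\ge\rho$ for all $t$. Set
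$$K=\left\lfloor\frac{32\ln(2d)}{\rho^2}\right\rfloor+1,\quad\lambda=\ln\frac{3KT}{\beta},\quad m=\left\lceil\frac{8\lambda}{\rho^2}\right\rceil,\quad B=\frac{2\rho mK}{\varepsilon},\quad\eta=\frac{\rho}{4B}.$$
Note that $B\ge32\lambda/\varepsilon$.

Run at most $K$ epochs. At the start of each, let $p_j\propto\exp(\eta\sum_tz_{t,j})$, where $t$ ranges over all earlier mistakes. Let $\tilde p$ be the empirical distribution of $m$ samples from $p$. Publish $x\mapsto\operatorname{sgn}\langle\tilde p,(x,-x)\rangle$ until $\mathsf{AboveThreshold}$ fires on the epoch's mistake count. After epoch $K$, keep the last hypothesis.

Fix all samples and firing rounds. Changing one example changes each exponent by at most $2\eta$, and so changes the probability of each sample by a factor of at most $e^{4\eta}$. It affects one instance of $\mathsf{AboveThreshold}$. The total privacy loss is at most $4\eta mK+\varepsilon/2=\varepsilon$.

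The sequence is fixed in advance. By Hoeffding's inequality, except with probability $KTe^{-\lambda}$, we have $\langle p-\tilde p,z_t\rangle\le\rho/2$ in every epoch and for every $t$. Assume this and the event of Lemma 3, which together hold with probability at least $1-\beta$. Then every mistake in an epoch has $\langle p,z_t\rangle\le\rho/2$.

A completed epoch with $c$ mistakes has $\rho/8\le\eta c\le\rho/2$. By Hoeffding's lemma, it changes $\mathrm{KL}(v\|p)$ by at most
$$\frac{\eta c\rho}{2}+\frac{(\eta c)^2}{2}-\eta c\rho\le-\frac{\eta c\rho}{4}\le-\frac{\rho^2}{32}.$$
The divergence is nonnegative and initially at most $\ln(2d)$. So fewer than $K$ epochs are completed, and there are at most $2BK$ mistakes. ∎

## Appendix E. Proof of Theorem 15

We first prove a fingerprinting lemma for mechanisms that output Lipschitz functions.

**Lemma 17.** *Let $a,g,g_1,\dots,g_m$ be independent standard Gaussians in $\mathbb R^n$. Let $\mathcal M$ be $(\varepsilon,\delta)$-differentially private, with $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt n$. Suppose it always outputs a $1$-Lipschitz function that vanishes at $0$. If $f=\mathcal M(a+g_1,\dots,a+g_m)$, then*
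$$\mathbb Ef(a+g)\le\mathbb Ef(\sqrt2\,g)+4\varepsilon m.$$

*Proof.* Set $\nabla f=0$ wherever $f$ is not differentiable. For $\tau\in[0,1]$, let $x_\tau=\tau a+\sqrt{2-\tau^2}\,g$, and let $\dot x_\tau$ be its derivative in $\tau$. Given $f$ and $a$, the vector $x_\tau$ has a density, so $f$ is almost surely differentiable there. By Fubini's theorem,
$$\mathbb Ef(x_1)-\mathbb Ef(x_0)=\int_0^1\mathbb E\langle\nabla f(x_\tau),\dot x_\tau\rangle\,d\tau.$$
The centered Gaussian vector
$$\dot x_\tau-\sum_ig_i=a-\frac{\tau}{\sqrt{2-\tau^2}}\,g-\sum_ig_i$$
is uncorrelated with $x_\tau$ and with every $a+g_i$. It is therefore independent of $(f,x_\tau)$. So the integrand equals $\sum_i\mathbb E\langle\nabla f(x_\tau),g_i\rangle$.

Fix $i$ and let $X=\langle\nabla f(x_\tau),g_i\rangle$. Define $X'$ in the same way, but run $\mathcal M$ with its $i$th input replaced by $0$. In $X'$, the vector $g_i$ is independent of the gradient. Hence the positive and negative parts of $X'$ satisfy $\mathbb EX'_+=\mathbb EX'_-\le1/2$.

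Both $|X|$ and $|X'|$ are at most $\|g_i\|$. Applying privacy conditionally on all the Gaussians and then averaging gives
$$\mathbb EX_+\le e^\varepsilon\,\mathbb EX'_++\delta\sqrt n,\qquad\mathbb EX_-\ge e^{-\varepsilon}\,\mathbb EX'_--\delta\sqrt n.$$
Thus $\mathbb EX\le\sinh\varepsilon+2\delta\sqrt n\le4\varepsilon$. ∎

*Proof of Theorem 15.* Set
$$n=d-1,\qquad\kappa=\frac{128\ln T_0}{n},\qquad K=\left\lfloor\frac{\ln(1/\rho)}{4\kappa}\right\rfloor,\qquad m=\left\lfloor\frac{\sqrt n}{64\varepsilon}\right\rfloor.$$
Since $T_0>e$, a large $c_0$ makes $d$ large and $\kappa\le1$. Then $Km\le T_0$ and $Km=\Omega(T_0/\log T_0)$.

**The adversary.** Let $v_0=\mathbf e_1$. For $k=1,\dots,K$, let $V_k=v_{k-1}^\perp$, draw a standard Gaussian $a_k$ in $V_k$, and set $v_k=v_{k-1}+e^{-\kappa k}a_k$. The target is $v_K/\|v_K\|_1$.

Write $\hat z=z/\|z\|$. Fix a countable dense set $D_k\subseteq V_k\setminus\{0\}$ with $D_k=-D_k$, depending only on $V_k$. For a hypothesis $h$, define
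$$Z_h=\{z\in D_k:h(\hat z)=-1\text{ or }h(-\hat z)=1\},\qquad f_h(x)=\operatorname{dist}(x,Z_h)\quad(x\in V_k).$$

Epoch $k$ has $m$ rounds. In each round, the adversary sees $h$ and draws $s=a_k+g$, where $g$ is a fresh standard Gaussian in $V_k$. If $f_h(s)<\sqrt n/4$, it lets $z$ be the first point of $Z_h$ within distance $\sqrt n/4$ of $s$. Otherwise it lets $z=s$. It presents $(\hat z,1)$ if $h(\hat z)=-1$, and $(-\hat z,-1)$ if not. In every case $yx=\hat z$ and $\|z-s\|\le\sqrt n/4$. The learner errs whenever $f_h(s)<\sqrt n/4$.

**Mistakes.** For every $z\in D_k$, at least one of $z$ and $-z$ lies in $Z_h$. By density, $f_h$ vanishes at $x$ or at $-x$ for every $x\in V_k$. In particular $f_h(0)=0$. For fixed $h$, the variable $f_h(\sqrt2\,g)$ is zero with probability at least $1/2$, and its variance is at most $2$ by Lemma 4(3). Its mean is therefore at most $2$.

Fix a round of epoch $k$, and condition on the adversary's Gaussians from earlier epochs. This fixes $V_k$. The adversary's behavior before this round is then a deterministic strategy, specified by the earlier samples $s$ of this epoch. Changing one sample gives a neighboring strategy. So $f_h$ is an $(\varepsilon,\delta)$-private function of fewer than $m$ samples, and Lemma 17 gives
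$$\mathbb Ef_h(s)\le2+4\varepsilon m\le\sqrt n/8.$$
By Markov's inequality, the learner errs in this round with probability at least $1/2$.

**Realizability.** Fix a round of epoch $k$. Except with probability $e^{-\Omega(n)}$,
$$0.9n\le\|a_k\|^2\le1.1n,\qquad\|g\|^2\le1.1n,\qquad|\langle a_k,g\rangle|\le0.1n.$$
These bounds give $\|z\|\le2\sqrt n$ and $\langle a_k,z\rangle\ge n/2$. Hence $\langle a_k,\hat z\rangle\ge\sqrt n/4$.

Given the history through epoch $k$, the later vectors $a_j$ are successively centered Gaussians with covariance $\preceq I$. Also $\sum_{j>k}e^{-2\kappa j}\le e^{-2\kappa k}/(2\kappa)$. By Lemma 4(2), except with probability $T_0^{-2}$,
$$\sum_{j>k}e^{-\kappa j}\langle a_j,\hat z\rangle\ge-e^{-\kappa k}\sqrt{2\ln T_0/\kappa}=-e^{-\kappa k}\sqrt n/8.$$
Since $z\perp v_{k-1}$, we conclude that $\langle v_K,\hat z\rangle\ge e^{-\kappa k}\sqrt n/8\ge\rho^{1/4}\sqrt n/8$.

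For large $c_0$, all of this holds in every round with probability at least $7/8$. In that case, orthogonality of $a_k$ and $v_{k-1}$ gives
$$\|v_K\|^2=1+\sum_ke^{-2\kappa k}\|a_k\|^2\le1+\frac{1.1n}{2\kappa}\le n^2,$$
so $\|v_K\|_1\le n\sqrt d$. Every example then has margin at least $\rho^{1/4}/(8d)$. This is at least $\rho$, because $\rho^{-3/4}\ge d^{3/2}\ge8d$.

Finally, the $a_k$ do not depend on the learner, so the adversary can draw them in advance. If it is ever about to violate the margin, or once the epochs end, it presents $(\operatorname{sgn}(v_K),1)$ in all remaining rounds. This example has margin $1$. The modified adversary always keeps $\mathrm{OPT}_\rho=0$, and it forces at least $Km(1/2-1/8)=\Omega(T_0/\log T_0)$ mistakes in expectation. ∎
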